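\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\vol}{\operatorname{Vol}}

\begin{document}

\title{Convergence of the Manifold Density Function: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holmgren, Quist, Schupbach, Fasy, and Rieck showed that curvature-corrected
counts of sample points in small geodesic balls approach their manifold density
function. We give an elementary proof that treats the local and aggregated
estimators together, in every dimension. The geometry reduces to one linear
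relation between two numbers, and the probability to one moment bound.
Convergence holds almost surely, with a relative bias of order $r^4$ at radius
$r$. This order is best possible.
\end{abstract}

\textbf{Keywords} ~~ manifold learning, Ripley's $K$-function, scalar curvature,
geodesic balls

\section{Introduction}

A manifold learning algorithm returns distances between data points, and one
would like to judge those distances without access to a ground truth. Holmgren
et al.~\cite{holmgren} propose to count the sample points in each small ball,
correct the count for curvature, and compare it with a normalized Euclidean
volume, the \emph{manifold density function}. Their main result is that the two
agree for large uniform samples and small radii. It has a local form for compact
manifolds~\cite[\S3.2]{holmgren} and an aggregated form for compact
surfaces~\cite[\S3.3]{holmgren}. How much geometry and probability does this
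result require?

The derivations in~\cite{holmgren} are brief because the work lies in two
inputs. The first is the classical expansion of the volume of a small
ball~\cite{gallot,gray}, which is quoted. The second is a law of large numbers
for a double sum of dependent terms, which is used without proof. Closely
related work also starts from the volume expansion. M\'emoli and
Needham~\cite{memoli} apply it to distance distributions, and Hickok and
Blumberg~\cite{hickok} combine it with the binomial law of a ball count to
estimate scalar curvature. For surfaces, Percus and Martin~\cite{percus} derive
it by a long calculation in conformal coordinates, and already average it using
the Gauss-Bonnet theorem. More recently, Hayashi et al.~\cite{hayashi} recover
the Euler characteristic from counts of triples, using the expansion of the
metric and the theory of $U$-statistics.

\paragraph*{Contributions}
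We prove the theorem without assuming either input. The argument rests on two
observations.
\begin{enumerate}
  \item To the order needed, the average of a function over a ball depends only
  on its value and its Laplacian at the center. For the volume density, this
  Laplacian can be read off the geodesic equation. Jacobi fields and the
  expansion of the metric are unnecessary.
  \item A sixth moment controls the counts around all sample points at once.
  The aggregated theorem then follows from the local one by averaging, and the
  dependence between overlapping balls is never examined.
\end{enumerate}
The devices themselves are old. Our linear relation is the trace of the cyclic
identity for Christoffel symbols in normal coordinates~\cite{eisenhart}, the
averaging step is the beginning of Pizzetti's mean value formula, and the moment
bound follows Cantelli's proof of the strong law~\cite[\S6]{billingsley}.
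Conditioning on the center of a ball appears in~\cite{hickok}, and uniform
convergence over balls determined by the sample appears in~\cite{wang}. What we
offer is the short route through them.

\section{Background}

We fix notation and list the facts that the proof uses.

\subsection{Definitions from Geometry}\label{sec:geometry}

As in~\cite{holmgren}, $\X$ is a smooth compact Riemannian $n$-manifold without
boundary. We write $B_r(p)$ for the open ball in the geodesic distance, and
$\omega_n$ for the volume of the unit ball of $\R^n$.

An orthonormal basis $e$ of $T_p\X$ defines \emph{normal coordinates}
$x\mapsto\exp_p(\sum_i x^ie_i)$. By compactness there is $\rho>0$, independent
of $p$ and $e$, such that this is a chart on a neighborhood of $\{|x|\le\rho\}$
and identifies $\{|x|<r\}$ with $B_r(p)$ for $r\le\rho$. In this chart, lines
through the origin are geodesics, $g_{ij}(0)=\delta_{ij}$, and the Christoffel
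symbols $\Gamma^k_{ij}=\Gamma^k_{ji}$ vanish at the origin; see
\cite[Ch.~5--7]{lee}. The coordinate definition of \emph{scalar curvature}
therefore reads
\begin{equation}\label{eq:scalar}
  \Sc(p)=a-b,\qquad\text{where}\quad
  a:=\sum_{i,k}\partial_k\Gamma^k_{ii}(0),\quad
  b:=\sum_{i,k}\partial_i\Gamma^k_{ki}(0).
\end{equation}
Volume has density $\theta:=\sqrt{\det(g_{ij})}$. Thus $\theta(0)=1$, and the
rule for differentiating a determinant gives
\begin{equation}\label{eq:density}
  \partial_i\theta
  =\frac{\theta}{2}\sum_{k,l}g^{kl}\partial_ig_{kl}
  =\theta\sum_k\Gamma^k_{ki}.
\end{equation}

\subsection{Definitions from Statistics}

Let $\mu:=\vol/\vol(\X)$, and let $X_1,X_2,\dots$ be independent points with law
$\mu$. The \emph{uniform sample} of size $m$ is $X=\{X_1,\dots,X_m\}$. For a
fixed radius $r$, the true and empirical masses of the ball about $p$ are
\[
  q(p):=\mu(B_r(p)),\qquad
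  q_m(p):=\frac1m\sum_{j=1}^m I\big(X_j\in B_r(p)\big),
\]
where $I$ denotes an indicator. The only limit theorem that we quote is the
strong law of large numbers for bounded iid variables.

\section{An Elementary Convergence Proof}

We first recall the objects in the theorem.

\begin{definition}[Density Function and Estimators~\cite{holmgren}]
Put $c_p(r):=1-\frac{\Sc(p)\,r^2}{6(n+2)}$. The manifold density function, its
local estimator at $p$, and its aggregated estimator are
\[
  K(r):=\frac{\omega_nr^n}{\vol(\X)},\qquad
  \hat K_p(r):=\frac{q_m(p)}{c_p(r)},\qquad
  \hat K(r):=\frac1m\sum_{p\in X}\hat K_p(r).
\]
\end{definition}

Fix $R\in(0,\rho]$ so small that $c_p(r)\ge\frac12$ for all $p\in\X$ and
$0\le r\le R$.

Holmgren et al.\ state that the estimators converge to $K(r)$ for large samples
and small $r$, and note that a dropped $o(r^2)$ term leaves a bias. Some bias is
unavoidable at a fixed radius (Section~\ref{sec:sharp}), so the precise content
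of their theorem is that the limits equal $K(r)(1+o(r^2))$. We prove the
following stronger statement.

\begin{theorem}[Local and Aggregated Convergence]\label{thm:main}
Let $0<r\le R$ and put $L_p(r):=q(p)/c_p(r)$. Almost surely, as $m\to\infty$,
\[
  \max_{p\in X}\big|\hat K_p(r)-L_p(r)\big|\to0
  \qquad\text{and}\qquad
  \hat K(r)\to L(r):=\int_\X L_p(r)\,d\mu(p).
\]
Moreover, $L_p(r)$ and $L(r)$ are both $K(r)\big(1+O(r^4)\big)$, with an implied
constant that depends only on $\X$.
\end{theorem}

\subsection{Manifolds with Curvature}

The proof has one geometric step and one probabilistic step.

\begin{lemma}[Mass of a Small Ball]\label{lem:ball}
Uniformly in $p\in\X$ and $0<r\le R$, we have
$q(p)=K(r)\big(c_p(r)+O(r^4)\big)$.
\end{lemma}

\begin{proof}
Use normal coordinates at $p$. The geodesic equation for the line $t\mapsto tx$
says that $\sum_{i,j}\Gamma^k_{ij}(x)x^ix^j=0$. In particular, the cubic Taylor
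term vanishes:
\[
  \sum_{i,j,l}\partial_l\Gamma^k_{ij}(0)\,x^ix^jx^l=0 .
\]
Apply $\partial_k\partial_s\partial_s$ and sum over $k$ and $s$. The three
derivatives can be matched with the three factors in six ways. The two matchings
in which $\partial_k$ falls on $x^l$ each give $a$, and the other four each give
$b$. Hence $2a+4b=0$, and \eqref{eq:scalar} becomes $\Sc(p)=-3b$.
Differentiating \eqref{eq:density} at the origin now gives
\[
  \sum_i\partial_i^2\theta(0)=b=-\tfrac13\Sc(p).
\]

The ratio $q(p)/K(r)$ is the average of $\theta$ over $\{|x|<r\}$. Replace
$\theta$ by its Taylor polynomial of degree three. The error is $O(r^4)$
uniformly, because $\theta$ is smooth in $(p,e,x)$, and these triples with
$|x|\le\rho$ form a compact set. Every monomial with an odd exponent averages to
zero, and $(x^i)^2$ averages to $r^2/(n+2)$. Therefore
\[
  \frac{q(p)}{K(r)}
  =1+\frac{r^2}{2(n+2)}\sum_i\partial_i^2\theta(0)+O(r^4)
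  =c_p(r)+O(r^4).\qedhere
\]
\end{proof}

\begin{lemma}[All Centers at Once]\label{lem:count}
For fixed $r$, almost surely
$\varepsilon_m:=\max_{p\in X}|q_m(p)-q(p)|\to0$.
\end{lemma}

\begin{proof}
For $i\le m$, put
\[
  Z_{m,i}:=\sum_{j\le m,\ j\ne i}\Big(I\big(X_j\in B_r(X_i)\big)-q(X_i)\Big),
\]
so that $\varepsilon_m\le(1+\max_i|Z_{m,i}|)/m$. Given $X_i$, the summands are
independent, have mean zero, and lie in $[-1,1]$. When $Z_{m,i}^6$ is expanded,
a product in which some index occurs exactly once thus has mean zero. Each other
product involves at most three distinct indices, so there are at most $3^6m^3$
of them. Hence $\E Z_{m,i}^6\le3^6m^3$, and
\[
  \E\sum_{m\ge1}\sum_{i\le m}\Big(\frac{Z_{m,i}}{m}\Big)^6
  \le\sum_{m\ge1}\frac{3^6}{m^2}<\infty .
\]
The double series is therefore finite almost surely, which forces
$\max_i|Z_{m,i}|/m\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
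Since $c_p(r)\ge\frac12$, every $p\in X$ satisfies
$|\hat K_p(r)-L_p(r)|\le2\varepsilon_m$, and Lemma~\ref{lem:count} gives the
local limit. Averaging over $p\in X$ shows that $\hat K(r)$ is within
$2\varepsilon_m$ of $\frac1m\sum_{i\le m}L_{X_i}(r)$. This is a mean of bounded
iid variables, so it tends to $L(r)$ almost surely. Finally, dividing
Lemma~\ref{lem:ball} by $c_p(r)$ gives $L_p(r)=K(r)(1+O(r^4))$ uniformly in $p$,
and integrating gives the same for $L(r)$.
\end{proof}

\subsection{Aggregated Estimators for Surfaces}

In practice $\Sc(p)$ is unknown, and~\cite{holmgren} replaces the factors
$c_p(r)$ by a single global one. For a constant $\kappa$, set
\[
  \hat K^{\kappa}(r):=\frac{1}{1-\kappa r^2}\cdot\frac1m\sum_{p\in X}q_m(p),
  \qquad
  \kappa_0:=\frac{1}{6(n+2)}\int_\X\Sc\,d\mu .
\]

\begin{corollary}[Global Scaling]\label{cor:global}
In every dimension, for each sufficiently small $r>0$, almost surely
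\[
  \lim_{m\to\infty}\hat K^{\kappa}(r)
  =K(r)\big(1+(\kappa-\kappa_0)r^2+O(r^4)\big),
\]
with an implied constant that depends only on $\X$ and $\kappa$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:count} and the strong law,
$\frac1m\sum_{p\in X}q_m(p)\to\int q\,d\mu$. By Lemma~\ref{lem:ball}, this
integral is $K(r)(1-\kappa_0r^2+O(r^4))$. Divide by $1-\kappa r^2$.
\end{proof}

On a surface of area $A$ and Euler characteristic $\chi$, the Gauss-Bonnet
theorem~\cite[Ch.~9]{lee} states that $\int_\X\Sc\,dA=4\pi\chi$. We use it only
here, to evaluate
\[
  \kappa_0=\frac{\pi\chi}{6A}.
\]
Scaling with this constant leaves a relative bias of $O(r^4)$. The constant
printed in \cite[\S3.3]{holmgren} is $\pi\chi/(24A)$, because Gaussian curvature
is taken there to be $2\Sc$ instead of $\Sc/2$. Corollary~\ref{cor:global}
covers that estimator too. Its relative bias is $-\pi\chi r^2/(8A)+O(r^4)$,
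which still vanishes as $r\to0$. We make no claim for the further heuristic of
replacing $r^2/A$ by $1$.

\subsection{Aggregated Estimators in High Dimensions}

For hypersurfaces, \cite[\S3.4]{holmgren} takes
$\kappa=\lambda_1(n-1)/(12n(n+2))$, where $\lambda_1$ is the first Laplacian
eigenvalue, and bounds the error by a positive term plus $o(r^2)$.
Corollary~\ref{cor:global} gives a limiting error of $O(r^{n+2})$, which implies
that bound in the large-sample limit without any spectral inequality. This holds
for every $\kappa$, and we do not claim that the spectral choice is close to
$\kappa_0$.

\section{Desiderata}

A replacement proof should lose no accuracy and should need less machinery. We
check both.

\subsection{Sharpness}\label{sec:sharp}

On the unit two-sphere, $q(p)=(1-\cos r)/2$, $K(r)=r^2/4$, and
$c_p(r)=1-r^2/12$. Hence
\[
  \frac{L_p(r)}{K(r)}=\frac{L(r)}{K(r)}=1+\frac{r^4}{360}+O(r^6).
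\]
Exact convergence to $K(r)$ at a fixed small radius is thus false in general,
and the exponent in Theorem~\ref{thm:main} cannot be raised. On a flat manifold
$\theta\equiv1$, and both limits equal $K(r)$ exactly.

\subsection{Economy}

Written out with its inputs, the argument of~\cite{holmgren} proceeds as
follows. One expands the metric in normal coordinates in terms of the full
curvature tensor, using either Jacobi fields or the symmetries of that tensor.
One then expands the determinant to reach the Ricci tensor, and integrates the
Ricci tensor over directions. For the aggregated estimator, one also needs a
limit theorem for the double sum, such as the strong law for $U$-statistics.

Here the relation $2a+4b=0$ replaces the tensor calculations, and the count of
products in Lemma~\ref{lem:count} replaces the theory of $U$-statistics. Beyond
calculus, Theorem~\ref{thm:main} uses only the basic properties of normal
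coordinates in Section~\ref{sec:geometry} and the strong law for bounded iid
variables. The same count of products proves the latter as well.

\section{Discussion}

The local and aggregated convergence theorems for the manifold density function
follow from one short argument, which also gives the sharp order of the bias and
the correct global scaling. Like the original theorems, ours concerns true
geodesic distances on manifolds without boundary. Near a boundary, balls are no
longer symmetric about their centers, so a different correction is needed.
Distances estimated from a neighborhood graph add a further error, which we have
not studied.

\begin{thebibliography}{99}

\bibitem{billingsley}
P.~Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, 1995.

\bibitem{eisenhart}
L.~P. Eisenhart, \emph{Riemannian Geometry}, Princeton University Press, 1926.

\bibitem{gallot}
S.~Gallot, D.~Hulin, and J.~Lafontaine, \emph{Riemannian Geometry}, 3rd ed.,
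Springer, 2004.

\bibitem{gray}
A.~Gray, \emph{The volume of a small geodesic ball of a Riemannian manifold},
Michigan Math. J., 20 (1973), pp.~329--344.

\bibitem{hayashi}
T.~Hayashi, S.~Nomoto, and R.~Suzuki, \emph{Boundary-moment universality and
curvature corrections in random geometric graphs on Riemannian manifolds},
arXiv:2608.26662, 2026.

\bibitem{hickok}
A.~Hickok and A.~J. Blumberg, \emph{An intrinsic approach to scalar-curvature
estimation for point clouds}, arXiv:2308.02615, 2023.

\bibitem{holmgren}
B.~Holmgren, E.~Quist, J.~Schupbach, B.~T. Fasy, and B.~Rieck, \emph{The
manifold density function: An intrinsic method for the validation of manifold
learning}, arXiv:2402.09529, 2024.

\bibitem{lee}
J.~M. Lee, \emph{Introduction to Riemannian Manifolds}, 2nd ed., Springer, 2018.

\bibitem{memoli}
F.~M\'emoli and T.~Needham, \emph{Distance distributions and inverse problems
for metric measure spaces}, arXiv:1810.09646, 2018.

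\bibitem{percus}
A.~G. Percus and O.~C. Martin, \emph{Scaling universalities of $k$th-nearest
neighbor distances on closed manifolds}, arXiv:math/9802117, 1998.

\bibitem{wang}
X.~Wang, J.~Zhu, W.~Pan, J.~Zhu, and H.~Zhang, \emph{Nonparametric statistical
inference via metric distribution function in metric spaces}, arXiv:2107.07317,
2021.

\end{thebibliography}

\end{document}
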